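# Elliptical Tail Copulas Are Nearly Determined by Margins of Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Summary

An elliptical tail copula is usually fitted to pairs of risks and then used to evaluate extreme events involving all $d$ of them. We ask how many risks must be examined together to justify this step. Suppose that all $q$-variate margins of a copula agree exactly with those of a $d$-variate elliptical copula, where $q$ is at least an absolute constant times $\log^{13}(d/\varepsilon)$. We prove that the joint exceedance probabilities of the two copulas then differ by at most $\varepsilon$ times the smallest marginal exceedance probability. This holds for every nonsingular correlation matrix, every generator and all thresholds, so it passes to the tail copula. A parallel result holds for Hüsler–Reiss models. Conversely, for $2^{-d}\le\varepsilon\le1/2$, some positive power of $\log(d/\varepsilon)$ is necessary in the worst case.

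*Keywords:* Bonferroni inequality, Elliptical copula, Fréchet class, Gaussian polyhedron, Hüsler–Reiss model, Model risk, Tail copula.

## 1 Introduction

A model for many risks is rarely checked on more than a few of them at a time. Yet its main use is to price events in which many risks are extreme together. It is therefore important to know whether a model that is right on all small groups of risks can still be badly wrong about such events.

Let $X=(X_1,\dots,X_d)^T$ have continuous marginals $F_1,\dots,F_d$. Its survival copula and, when the limit exists, its *tail copula* are
$$\bar C^X(u)=P\big(1-F_j(X_j)\le u_j,\ 1\le j\le d\big),\qquad \lambda^X(x)=\lim_{t\downarrow0}t^{-1}\bar C^X(tx).\tag{1.1}$$
A vector $Z$ is *elliptical* if
$$Z\stackrel{d}{=}\mu+GAU,\tag{1.2}$$
where $A$ is an invertible $d\times d$ matrix, $U$ is uniform on the unit sphere, and the generator $G>0$ is independent of $U$. Let $R$ be the correlation matrix associated with $AA^T$. If $P(G>\cdot)$ is regularly varying with index $-\alpha<0$, written $RV_{-\alpha}$, then Theorem 5.1 of Klüppelberg, Kuhn and Peng (2006) can be expressed as
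$$\lambda^Z(x)=\frac{E\min_j x_j(N_j)_+^\alpha}{E(N_1)_+^\alpha},\qquad N\sim\mathcal N(0,R).\tag{1.3}$$

Those authors estimate $R$ and $\alpha$ from bivariate subvectors and insert the estimates in (1.3). They leave the validation of the model for later work. Li and Peng (2009) give a goodness-of-fit test, and Krajina (2012) gives another bivariate estimator. The passage from small subvectors to the whole vector, however, rests on assuming that the entire copula is elliptical.

Without that assumption one faces a Fréchet problem with overlapping margins; see Joe (1997, Chapter 3) and, for extremal coefficients, Schlather and Tawn (2002). The general answer is discouraging. Linial and Nisan (1990) show that intersections of up to $q$ out of $d$ events determine the probability of the union within a constant factor only when $q$ is at least of order $\sqrt d$. For a model with independent coordinates, $q$ of order $\log(1/\varepsilon)$ gives error $\varepsilon$ (Even et al., 1998), but such a model has no tail dependence.

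Related work in computer science concerns Gaussian polyhedra with $d$ facets. O'Donnell, Servedio and Tan (2022) construct particular distributions that reproduce their probabilities, at a cost polynomial in $\log d$ and $1/\varepsilon$. Klivans, Stavropoulos and Vasilyan (2026) bound their indicators from both sides by polynomials of degree $\widetilde O(d^3)$, at fixed accuracy, so that matching moments suffices.

Moments cannot settle our question, whatever their dependence on $d$. A regularly varying generator has only finitely many of them. Moreover, Gauss–Hermite quadrature shows that $q$ moments leave an uncertainty of order $q^{-1/2}$ even in a univariate normal distribution function. Joint tail probabilities are typically much smaller than that.

In this paper we show that $q$-variate margins leave an uncertainty of at most $d\exp(-cq^{1/13})$, once this bound is below $1/2$. The bound is uniform over all elliptical laws (1.2), and it is relative to the smallest marginal probability of the event. Section 2 states this result and explains the method. Lower bounds on $q$ are given in section 3. Section 4 treats models specified only in the limit. All proofs are collected in section 5.

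## 2 Methodology and Main Results

Write $X\sim_qZ$ if $(X_j)_{j\in S}$ and $(Z_j)_{j\in S}$ have the same law whenever $|S|\le q$. A *box* is a product $B=I_1\times\dots\times I_d$ of intervals, bounded or not.

**Theorem 2.1.** *There is an absolute constant $K_0$ with the following property. Let $d\ge2$, $0<\varepsilon\le1/2$ and*
$$q\ge K_0\log^{13}(d/\varepsilon).\tag{2.4}$$
*If $Z$ is elliptical as in (1.2) and $X\sim_qZ$, then for every box $B$,*
$$|P(X\in B)-P(Z\in B)|\le\varepsilon\,\min_jP(Z_j\in I_j).\tag{2.5}$$

No moment, density or tail condition is placed on $G$, and $R$ may be arbitrarily close to singular.

Suppose that only the $q$-variate *copulas* of $X$ agree with those of $Z$. The theorem then applies to the vector with coordinates $(F_j^Z)^{\leftarrow}(F_j(X_j))$, where $F_j^Z$ are the marginals of $Z$. This gives the next result.

**Corollary 2.2.** *Let $d,\varepsilon,q,Z$ be as in Theorem 2.1. Suppose that $X$ has continuous marginals and the same copulas of dimension at most $q$ as $Z$. Then*
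$$|\bar C^X(u)-\bar C^Z(u)|\le\varepsilon\min_ju_j,\qquad u\in[0,1]^d.$$
*If also $P(G>\cdot)\in RV_{-\alpha}$, then every limit point of $t^{-1}\bar C^X(tx)$ as $t\downarrow0$ lies within $\varepsilon\min_jx_j$ of $\lambda^Z(x)$.*

The logarithmic dependence on $\varepsilon$ yields relative errors. If $\lambda^Z(x)\ge p\min_jx_j$ with $p\le1/2$, the choice $\varepsilon=p^2$ gives relative error at most $p$. Thus margins of dimension $O(\log^{13}d)$ determine, with vanishing relative error, any coefficient $\lambda^Z(1,\dots,1)$ that is no smaller than a fixed negative power of $d$.

**Remark 2.3.** (a) If the bivariate copulas agree, each pairwise rank estimator of Klüppelberg, Kuhn and Peng (2006) has the same law under $X$ as under $Z$. Hence, for fixed $d$ and under their consistency conditions, their plug-in estimator converges to $\lambda^Z$. Under its hypotheses, Corollary 2.2 bounds the resulting asymptotic bias.

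(b) The margins are assumed to agree exactly. The exponent and the constant in (2.4) have not been optimized, and the right side of (2.4) is smaller than $d$ only in very high dimension.

Say that a function on $\mathbb R^d$ has *order* $q$ if it is a finite sum of Borel functions, its *terms*, each depending on at most $q$ coordinates. If the terms are integrable, its expectation is determined by the $q$-variate margins. Our main tool is the following approximation.

**Theorem 2.4.** *Let $Z$ be elliptical as in (1.2), let $B$ be a box and let $0<\eta\le1/2$. There is a function $f$ of order at most $K\log^{13}(2d/\eta)$, with terms that are square integrable under the law of $Z$, such that*
$$E\big(f(Z)-1_B(Z)\big)^2\le K\eta.$$
*Here $K$ is an absolute constant.*

The proof has three parts.

1. A typical point of a polyhedron with few facets is not close to many facets at once. Closeness to each new facet is measured relative to the part of its normal that is orthogonal to the earlier ones. This normalization accommodates arbitrary correlations.
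2. Consequently, membership in the box can be decided, with very small error probability, from a noisy copy of the whole vector and accurate values of a few adaptively chosen coordinates.
3. Averaging over the noise produces nearly a polynomial, whose coefficients depend on those few coordinates.

This plan is modelled on the use of Håstad's (1986) switching lemma by Linial, Mansour and Nisan (1993). An argument of Bazzi (2009), in the form given by Razborov (2009), then converts Theorem 2.4 into upper and lower bounds of Bonferroni type.

## 3 Theoretical Comparisons

We now compare the sufficient dimension (2.4) with the necessary one. Let $q^*(d,\varepsilon)$ be the least $q\ge1$ for which (2.5) holds for all elliptical $Z$, all $X\sim_qZ$ and all boxes.

The dependence on $\varepsilon$ is seen from the classical parity example. Take $\mu=0$, $A$ the identity and $q<d$. Obtain $X$ from $Z$ by changing the sign of $Z_{q+1}$ whenever $Z_1\cdots Z_{q+1}>0$. The signs of $Z$ are independent, fair and independent of the absolute values, so $X\sim_qZ$. The first $q+1$ coordinates are all positive with probability $2^{-q-1}$ under $Z$, and never under $X$. Hence
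$$q^*(d,\varepsilon)\ge\log_2(1/\varepsilon)-1\qquad\text{for }\varepsilon\ge2^{-d}.\tag{3.6}$$
In this example $\lambda^X\equiv0$, although (1.3) is positive on $(0,\infty)^d$.

It is less evident that $q$ must grow with $d$ when the accuracy is fixed. In fact, margins of dimension a small power of $\log d$ may say almost nothing.

**Theorem 3.1.** *There is an absolute constant $c_0\in(0,1)$ such that the following hold for every $\varepsilon\in(0,1/2)$, all $d\ge d_0(\varepsilon)$ and $q=\lfloor(\log d)^{c_0}\rfloor$.*

*(a) There are a nonsingular Gaussian vector $Z$ and a vector $X\sim_qZ$ with*
$$P(\min_jZ_j>0)\ge1-\varepsilon,\qquad P(\min_jX_j>0)\le\varepsilon.$$

*(b) There are an index $\alpha=\alpha(d,\varepsilon)$, an elliptical $Z$ with $P(G>\cdot)\in RV_{-\alpha}$, and a vector $X\sim_qZ$ having a tail copula, such that $\lambda^Z(x)\ge1-\varepsilon$ and $\lambda^X(x)\le\varepsilon$ at some point $x$ with $x_d=1$.*

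Combining Theorem 2.1, (3.6) and Theorem 3.1(a) at accuracy $1/8$, we obtain the order of $q^*$ up to the exponent.

**Corollary 3.2.** *There are absolute constants $c,K>0$ such that, for $d\ge2$ and $2^{-d}\le\varepsilon\le1/2$,*
$$c\log^{c_0}(d/\varepsilon)\le q^*(d,\varepsilon)\le K\log^{13}(d/\varepsilon).$$

We do not determine the sharp exponent.

## 4 Limit Models of Arbitrary Dimension

Often only the limit measure of the extremes is modelled. Consider the following two measures $\nu$ on $\mathbb R^d\setminus\{0\}$.

**(M1)** The elliptical limit measure. Its density is proportional to $(z^T\Sigma^{-1}z)^{-(d+\alpha)/2}$, with $\Sigma$ positive definite and $\alpha>0$.

**(M2)** The exponent measure of Hüsler and Reiss (1989). It is $\int_0^\infty P(re^N\in\cdot)\,r^{-2}dr$, where $N$ is nonsingular Gaussian, $Ee^{N_j}=1$, and the exponential is taken coordinatewise.

For $x\in(0,\infty)^d$ define $t_j>0$ by $\nu(z_j>t_j)=x_j$. The tail copula and the stable tail dependence function are
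$$\lambda(x)=\nu(z_j>t_j\text{ for all }j),\qquad \ell(x)=\nu(z_j>t_j\text{ for some }j).$$

**Theorem 4.1.** *Let $d,\varepsilon,q$ be as in Theorem 2.1 and let $\nu$ be of type (M1) or (M2). Let $\nu'$ be a Borel measure whose projection on $\mathbb R^S$ agrees with that of $\nu$ on $\mathbb R^S\setminus\{0\}$ whenever $|S|\le q$. Then the corresponding functions $\lambda'$ and $\ell'$ satisfy*
$$|\lambda'(x)-\lambda(x)|\le\varepsilon\min_jx_j,\qquad|\ell'(x)-\ell(x)|\le\varepsilon\sum_jx_j.$$

For (M2) the hypothesis concerns upper tails only. For (M1) it concerns extremes of both signs.

## 5 Proofs

Throughout, $c$ and $K$ denote positive absolute constants that may change from line to line, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. For the fixed matrix $A$, a *cell* is a set $Q=A^{-1}B$, where $B$ is a closed box with nonempty interior. Let $E_Q$ denote expectation under $\gamma(\cdot\mid Q)$. Put $b=E_Qy$ and
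$$Q_\tau=b+(1-\tau)(Q-b),\qquad0<\tau<1,$$
which is again a cell. If $\gamma(Q)\ge e^{-H}$, Jensen's inequality gives
$$E_Q\phi\le H+\log\int_Qe^\phi\,d\gamma.\tag{5.7}$$

The first lemma bounds the mass near the boundary of a cell relative to the mass of the cell. Moving points along outer normals is the idea behind Nazarov's (2003) absolute bound. The lemma may also be viewed as a Gaussian counterpart of the coding lemma of Paturi, Pudlák and Zane (1999).

**Lemma 5.1.** *If $\gamma(Q)\ge e^{-H}$ with $H\ge1$, then $\gamma(Q_\tau)\ge\gamma(Q)/2$ for $\tau=1/(1344H\log(2d))$.*

*Proof.* Taking $\phi=\langle b,y\rangle$ in (5.7) gives $|b|^2\le2H$.

Put $\kappa=1/(96\log(2d))$. Let $\Pi y$ be the point of $Q_\kappa$ nearest to $y$, and let $v(y)=y-\Pi y$. The point $\Pi y$ lies in the relative interior of a unique face. Let $k(y)$ be the codimension of this face, and $r(y)$ the length of the projection of $y$ on its normal space. That space contains $v(y)$ and is spanned by $k(y)$ rows of $A$.

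For $t>-1$, the map $T_ty=y+tv(y)$ preserves $\Pi y$ and multiplies $v$ by $1+t$. It is therefore injective and piecewise affine, with Jacobian $(1+t)^k$. Hence
$$\gamma(T_tQ)=\int_Q(1+t)^k\exp\big(-t\langle y,v\rangle-t^2|v|^2/2\big)\,d\gamma.\tag{5.8}$$
For $y\in Q$ the point $y-\kappa(y-b)$ belongs to $Q_\kappa$, so $\langle v,y-\kappa(y-b)-\Pi y\rangle\le0$. That is,
$$|v|^2\le\kappa\langle v,y-b\rangle.\tag{5.9}$$
It follows that $|v|\le\kappa(r+|b|)$ and $\langle y,v\rangle+|v|^2/2\le4\kappa(r^2+2H)$.

Write $\bar k=E_Qk$. Summing over the possible normal spaces,
$$\int e^{r^2/4}(2d)^{-k}d\gamma\le\sum_{j=0}^d\binom dj2^{j/2}(2d)^{-j}\le e.$$
Thus (5.7) yields $E_Qr^2\le8H+4\bar k\log(2d)$. Next apply (5.7) to the logarithm of the integrand in (5.8), with $t=1$. Since $\gamma(T_1Q)\le1$,
$$\bar k\log2\le H+4\kappa(E_Qr^2+2H)\le2H+\bar k/6.$$
Therefore $\bar k\le4H$.

Finally take $t=-s$ with $s=1/(14H)$. By convexity, $T_{-s}Q\subset(1-s)Q+sQ_\kappa=Q_\tau$. By (5.9),
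$$s\langle y,v\rangle-s^2|v|^2/2\ge s\big(|v|^2/2+\langle b,v\rangle\big)\ge-s|b|^2/2\ge-sH.$$
Now (5.8), Jensen's inequality and $\log(1-s)\ge-2s$ give
$$\gamma(Q_\tau)/\gamma(Q)\ge e^{-2s\bar k-sH}\ge e^{-9/14}>1/2.\qquad\square$$

Describe a cell by at most $2d$ inequalities $s_i(y)=x_i-\langle a_i,y\rangle\ge0$, where each $a_i$ is a unit vector parallel to a row of $A$. Call $y\in Q$ an *$(m,\theta)$-corner point* if there are indices $i_1,\dots,i_m$ with
$$s_{i_l}(y)<\theta\Delta_l,\qquad\Delta_l=\operatorname{dist}\big(a_{i_l},\operatorname{span}(a_{i_1},\dots,a_{i_{l-1}})\big),\qquad1\le l\le m.$$
The strict inequality forces these normals to be linearly independent.

**Lemma 5.2.** *Let $d\ge3$, $0<\eta\le1/2$, $\Lambda=\log(2d/\eta)$ and $W=\sqrt d\,U$. There are $m\le K\Lambda^2$ and $\theta\ge c\Lambda^{-3}$, depending only on $d$ and $\eta$, such that for every cell $Q$,*
$$P\big(W\in Q,\ \min_is_i(W)<\eta/d\big)+P\big(W\text{ is an }(m,\theta)\text{-corner point of }Q\big)\le K\eta.$$

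*Proof.* We first work with $\gamma$. Put $\eta'=\eta^2/d$, $T=\lceil\log_2(1/\eta')\rceil$ and $e^{-H}=\eta'(2d)^{-T}$. Then $1\le H\le K\Lambda^2$. Take $\tau$ from Lemma 5.1, and set $m=\lceil H\rceil$ and $\theta=\tau/(2e^2)$.

Let $Q$ form generation zero, and treat each cell $Q'$ of a generation below $T$ as follows. If $\gamma(Q')<e^{-H}$, discard it. Otherwise remove its *core* $Q'_\tau$, and split the remainder according to the first violated inequality of the core. Up to null sets this gives at most $2d$ cells, which join the next generation.

By Lemma 5.1, generation $T$ has total measure at most $2^{-T}\le\eta'$. At most $(2d)^T$ cells are discarded, with total measure at most $\eta'$. So the cores cover $Q$ up to measure $2\eta'$.

Let $y$ lie in the core of $Q'$, and let $b'$ be the barycentre of $Q'$. The functions $s_i$ that define $Q$ are nonnegative on $Q'$, so $s_i(y)\ge\tau s_i(b')>0$. For linearly independent normals, the vector $(s_{i_1},\dots,s_{i_m})$ has, under $\gamma$, a density bounded by $1/\prod_l\Delta_l$. Apply (5.7) on $Q'$ with $\phi=-\sum_ls_{i_l}/s_{i_l}(b')$ to get
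$$-m\le H+\log\prod_{l=1}^m\frac{s_{i_l}(b')}{\Delta_l}.$$
Consequently
$$\prod_{l=1}^m\frac{s_{i_l}(y)}{\Delta_l}\ge\tau^me^{-H-m}\ge(2\theta)^m,$$
so $y$ is not an $(m,2\theta)$-corner point. The set of such corner points therefore has $\gamma$-measure at most $2\eta'$.

We now pass to the sphere. Each $\langle a_i,W\rangle$ has density at most $K$, which bounds the first probability in the lemma. Write a standard Gaussian vector as $N=\chi U$, with $\chi^2\sim\chi^2_d$ independent of $U$. Suppose that $W$ is an $(m,\theta)$-corner point with $\min_is_i(W)\ge\eta/d$, and that $|\chi-\sqrt d|\le\eta/d$. Then $0\le s_i(N)\le2s_i(W)$ for all $i$, so $N$ is an $(m,2\theta)$-corner point.

The density of $\chi$ is at least $c$ within distance one of $\sqrt d$. Hence the condition on $\chi$ has probability at least $c\eta/d$. By independence, the condition on $W$ has probability at most $2\eta'd/(c\eta)\le K\eta$. $\square$

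**Proof of Theorem 2.4.** We may take $\mu=0$ and, by rotation invariance, $A$ lower triangular. With $\Lambda=\log(2d/\eta)$, put
$$\delta=c_1\Lambda^{-9/2},\qquad D=\lceil K_1\Lambda^{12}\rceil,\qquad n=\lceil K_2\Lambda^{13}\rceil,\qquad n_0=K_3n.$$
The absolute constants are chosen in the order $c_1$ (small), then $K_1,K_2,K_3$ (large integers). In particular $n\ge D\ge4$ and $n_0\ge32n$.

If $d\le n_0$, take $f=1_B$. So assume $d>n_0$. Then $Z$ has continuous marginals, and we may assume that $Q=A^{-1}B$ is a cell. Take $m,\theta$ from Lemma 5.2 and put $\zeta=\eta/(8dm)$.

*Step 1: estimating the scale.* Let $Y=A^{-1}Z=\sigma W$, where $\sigma=G/\sqrt d$. Define
$$\hat\sigma^2=\frac1{n_0}\sum_{j\le n_0}Y_j^2,\qquad w=\frac{\sigma^2}{\hat\sigma^2},\qquad\Omega=\{|w-1|\le1/8\}.$$
Let $\bar\sigma$ be the largest integer power of $1+\delta$ not exceeding $\hat\sigma$. Both $\hat\sigma$ and $\bar\sigma$ depend only on $Z_1,\dots,Z_{n_0}$, while $w$ depends only on $U$. On $\Omega$ we have $\sigma/2\le\bar\sigma\le2\sigma$.

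Let $N=\chi U$ be standard Gaussian, with $\chi$ independent of $(G,U)$, and put $\Gamma=n_0^{-1}\sum_{j\le n_0}N_j^2$. Then $Y=\hat\sigma N/\sqrt\Gamma$ and $w=\chi^2/(d\Gamma)$. Chi-square tail bounds give
$$P(\Omega^c)\le4e^{-cn_0},\qquad P(|\Gamma-1|>\delta)\le2e^{-c\delta^2n_0},\tag{5.10}$$
and both are at most $\eta$. Moreover $1/\Gamma=w\cdot d/\chi^2$ is a product of independent factors, and $E(d/\chi^2)^t\ge1$. Hence, for positive integers $t\le n_0/4$,
$$Ew^t\le E\Gamma^{-t}=\prod_{i=1}^t\frac{n_0}{n_0-2i}\le2^t.\tag{5.11}$$

*Step 2: a decision procedure.* Let $N'=\sqrt{1-\delta^2}\,N+\delta N''$, where $N''$ is an independent standard Gaussian vector. The procedure runs through stages $l=0,\dots,m$.

At stage $l$, indices $i_1,\dots,i_l$ have been chosen. Let $e_1,\dots,e_l$ be the Gram–Schmidt orthonormalization of their normals, and let $\Pi_l$ be the projection on the orthogonal complement of these vectors. Put
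$$t_h=\zeta\Big\lfloor\frac{\langle e_h,Y\rangle}{\zeta\bar\sigma}\Big\rfloor,\qquad\widehat Y=\bar\sigma\Big(\sum_{h\le l}t_he_h+\Pi_lN'\Big),\qquad\beta_i=\bar\sigma\Big(\frac\theta8|\Pi_la_i|+m\zeta\Big).$$
If $s_i(\widehat Y)\ge\beta_i$ for all $i$, accept. Otherwise let $i$ be the first index that fails. Reject if $l=m$ or $\Pi_la_i=0$. In the remaining case set $i_{l+1}=i$ and continue.

We claim that, except with probability $K\eta$, the procedure accepts exactly when $Y\in Q$.

Over all possible runs, the unit vectors $e=\Pi_la_i/|\Pi_la_i|$ form a deterministic set of size at most $(2d)^{m+2}$. Except with probability $\eta$, all of them satisfy $|\langle e,N\rangle|+|\langle e,N''\rangle|\le K\Lambda^{3/2}$. If also $|\Gamma-1|\le\delta$, then $Y/\bar\sigma=(1+O(\delta))N$. For small $c_1$ this gives
$$|\langle e,N'-Y/\bar\sigma\rangle|\le K\delta\Lambda^{3/2}\le\theta/8.$$
Adding the rounding errors, we obtain $|s_i(\widehat Y)-s_i(Y)|\le\beta_i$ for all $i$ at every stage. So acceptance implies $Y\in Q$.

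Conversely, suppose that $Y\in Q$ and that $\Omega$ occurs. Apply Lemma 5.2, conditionally on $G$, to the cell $Q/\sigma$. Except with probability $K\eta$, the point $W$ is not an $(m,\theta)$-corner point of this cell, and $s_i(Y)\ge\sigma\eta/d=8\sigma m\zeta$ for all $i$. An index that fails at stage $l$ then satisfies
$$s_i(Y)<2\beta_i\le\tfrac12\sigma\theta|\Pi_la_i|+\tfrac12s_i(Y).$$
Thus $s_i(Y)/\sigma<\theta|\Pi_la_i|$, and in particular $\Pi_la_i\ne0$. If there were $m$ failures, $W$ would be a corner point. So the procedure accepts, and the claim is proved.

For $f_0=P(\text{accept}\mid Y)$, Jensen's inequality now gives
$$E(f_0-1_B(Z))^2\le K\eta.\tag{5.12}$$

*Step 3: averaging over the noise.* Let $J=(i_1,\dots,i_l)$ range over sequences of length $0\le l\le m$ with linearly independent normals. There are at most $L=(2d)^{m+1}$ of them. The record $\omega_J=(\bar\sigma,t_1,\dots,t_l)$ takes countably many values and depends on at most $n_0+m$ coordinates of $Z$.

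The indicator that the procedure chooses exactly $J$ and then accepts has the form $F_{J,\omega_J}(N')$, for deterministic Borel indicators $F_{J,\omega}$. Therefore
$$f_0=\sum_J\phi_{J,\omega_J}(U),\qquad\phi_{J,\omega}(U)=E[F_{J,\omega}(N')\mid U].$$

Fix $J$ and $\omega$. We use Hermite truncation, as in Klivans, O'Donnell and Servedio (2008). Passing from $F_{J,\omega}(N)$ to $E[F_{J,\omega}(N')\mid N]$ multiplies the Hermite component of degree $k$ by $(1-\delta^2)^{k/2}$. Truncate at degree $D$ and then condition on $U$. This gives a polynomial $p_{J,\omega}$ of degree at most $D$ with
$$\|p_{J,\omega}(U)\|_2\le1,\qquad\|p_{J,\omega}(U)-\phi_{J,\omega}(U)\|_2\le e^{-\delta^2D/2}.$$
Polynomials of degree at most $D$ on the sphere form a rotation invariant space of dimension at most $(d+1)^D$. The squares of an orthonormal basis sum to the dimension at every point. Hence $|p_{J,\omega}|\le(d+1)^{D/2}$ on the sphere.

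Put $f_1=\sum_Jp_{J,\omega_J}(U)$ and $M=L(d+1)^{D/2}$. On $\Omega$, given $G$, there are at most $K/\delta$ possible values of $\bar\sigma$ and at most $K\sqrt d/\zeta$ possible values of each $t_h$. So on $\Omega$ the record $\omega_J$ lies in a set of size at most $e^{K\Lambda^3}$ that depends only on $G$. Summing the squared errors over this set and using the independence of $G$ and $U$, we find
$$\|f_1-f_0\|_2\le Le^{K\Lambda^3}e^{-\delta^2D/2}+2MP(\Omega^c)^{1/2}\le2\eta.\tag{5.13}$$
For the first term we choose $K_1$ large, noting that $\delta^2D\ge c_1^2K_1\Lambda^3$. Then $\log M\le K\Lambda^{13}$, and (5.10) handles the second term for large $K_2$.

*Step 4: removing the radius.* On the sphere, the even and odd parts of $p_{J,\omega}$ coincide with homogeneous polynomials $p^{(k)}_{J,\omega}$ of degrees $k\in\{D-1,D\}$. Each is bounded there by $(d+1)^{D/2}$. Let $\pi_k$ be the Taylor polynomial of degree $n$ of $w^{-k/2}$ at $w=1$. With $V=Y/(\sqrt d\,\hat\sigma)=\sqrt w\,U$, define
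$$f=\sum_J\sum_{k=D-1}^Dp^{(k)}_{J,\omega_J}(V)\,\pi_k(|V|^2).$$
Then $|f-f_1|\le M\sum_k|r_k(w)|$, where $r_k(w)=w^{k/2}\pi_k(w)-1$.

Cauchy's estimate on the circle $|w-1|=1/2$ bounds the $i$th Taylor coefficient by $2^{k/2+i}$. Hence $|r_k|\le2^k4^{-n}\le2^{-n}$ on $\Omega$, and $|r_k|\le(2\max(1,w))^{2n}$ everywhere. By (5.11), $Er_k^4\le2^{17n}$. The Cauchy–Schwarz inequality and (5.10) give $E[r_k^21_{\Omega^c}]\le4^{-n}$ for large $K_3$. Thus, $K_2$ being large,
$$\|f-f_1\|_2\le4M2^{-n}\le\eta.$$
Together with (5.12) and (5.13), this proves the error bound.

Finally, expand each summand of $f$ in monomials in the variables $Z_j/\hat\sigma$, and set all terms to zero where $\hat\sigma=0$. The degrees are at most $D+2n\le3n$, and the coefficients are bounded functions of $\omega_J$. So $f$ has order $n_0+m+3n\le K\Lambda^{13}$. Each term is bounded by a multiple of $\max(1,w)^{3n/2}$ and is square integrable by (5.11). $\square$

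**Proof of Theorem 2.1.** We first show that, in any dimension $d\ge1$,
$$|P(X\in B)-P(Z\in B)|\le\varepsilon\quad\text{if }X\sim_qZ\text{ and }q\ge K\log^{13}(2d/\varepsilon).\tag{5.14}$$
This step is the argument of Bazzi and Razborov. Let $g_j=1\{z_j\notin I_j\}$ and $B_j=\{z:z_i\in I_i\text{ for }i<j\}$, so that $1_B=1-\sum_jg_j1_{B_j}$. Theorem 2.4 gives functions $f_j$ of order $q_0\le K\log^{13}(2d/\varepsilon)$ with $E(f_j-1_{B_j})^2(Z)\le\varepsilon/d^3$.

Put $h=1-\sum_jg_jf_j$. Then $h=1$ at every point of $B$, and $E(h-1_B)^2(Z)\le\varepsilon/d$. At every point of $\mathbb R^d$,
$$\Big(1-\sum_jg_j\Big)h^2\le1_B\le h^2.$$
Both bounds have order $2q_0+3$ and integrable terms, so each has the same expectation under $X$ as under $Z$. These two expectations differ by at most $d\,E(h^21_{B^c})(Z)\le\varepsilon$. This proves (5.14).

Now let $d\ge2$ and fix $j$. Rotate $Y=GU$ so that $Z_j-\mu_j$ is a multiple of $Y_1$. The vector $(Y_2,\dots,Y_d)$ is almost surely nonzero. Its direction is uniform and independent of the pair formed by $Y_1$ and its length. So, given $Z_j=z$, the other coordinates are elliptical as in (1.2), in dimension $d-1$.

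For almost every $z$, this conditional law has the same $(q-1)$-variate margins as the corresponding conditional law of $X$ given $X_j=z$. Apply (5.14) to these laws and integrate over $z\in I_j$. The error is at most $\varepsilon P(Z_j\in I_j)$, which proves (2.5). $\square$

For Theorem 3.1 we need a construction. A *$q$-system* is a Gaussian vector $N$, possibly singular and not centred, together with a random variable $h\in[-1,1]$ such that
$$E[h\mid N_j,\ j\in S]=0\qquad\text{whenever }|S|<q.$$
Write $M=\max_jN_j$. The system is *$(a,b)$-normalized* if
$$h\in\{-1,1\},\qquad EM=0,\qquad EM^2=1,\qquad E[hM]=a,\qquad EM^4\le b.$$
Thus $h$ is a sign that affects the maximum but cannot be seen from fewer than $q$ coordinates. The next lemma doubles $q$ without weakening this effect. Its use of sums followed by a maximum is inspired by hardness amplification (O'Donnell, 2004).

**Lemma 5.3.** *There are absolute constants $a\in(0,1/2]$, $b\ge3$ and $K_4\ge1$ such that every $(a,b)$-normalized $q$-system of dimension $d$, with $q\ge1$, yields an $(a,b)$-normalized $2q$-system of dimension at most $(2d)^{K_4}$.*

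*Proof.* At first let $a\in(0,1/2]$ and $b$ be arbitrary. The constants $c,K$ below do not depend on them. Put $t=1/a$ and $p=1-\Phi(t)$, where $\Phi$ is the standard normal distribution function.

*Step 1: one block.* Take independent copies $(N^{(i)},h_i,M_i)$, $i\le n$, of the system. The variable
$$\xi=t\Big(n^{-1/2}\sum_iM_i-t\Big)$$
is the maximum of the $d^n$ jointly Gaussian variables $t(n^{-1/2}\sum_iN^{(i)}_{j_i}-t)$. We call this Gaussian vector a *block*.

Let $\widetilde M_i=M_i1\{|M_i|\le n^{1/5}\}$, and define $\tilde\xi$ as $\xi$ with $\widetilde M_i$ in place of $M_i$. Put
$$T=n^{-1/2}\sum_ih_i,\qquad V=\frac tn\sum_ih_i\widetilde M_i,\qquad\Xi=(\tilde\xi,T,V).$$
A subscript $-i$ will mean that the $i$th summands are omitted.

Fix smooth functions $\psi,\varphi:\mathbb R\to[0,1]$, where $\psi$ equals one on $[2,3]$ and vanishes outside $[1,4]$, and $\varphi$ equals one on $[-3,3]$ and vanishes outside $[-4,4]$. Define
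$$\Psi(x,y,v)=\psi(x)\varphi(y)\varphi(v),\qquad g=n^{-1/2}\sum_ih_i\Psi(\Xi_{-i}).$$
Fewer than $q$ coordinates of the block involve fewer than $q$ coordinates of each copy. For the $i$th term of $g$, condition on all copies except the $i$th. This shows that $g$ has conditional mean zero given any such set of block coordinates.

Since $|\Xi-\Xi_{-i}|\le Ktn^{-3/10}$, Taylor's formula gives, with a deterministic error bound,
$$g=T\Psi(\Xi)-V\partial_1\Psi(\Xi)-\partial_2\Psi(\Xi)+O(t^2n^{-1/10}).$$
On the support of $\Psi$ we have $|T|,|V|\le4$. So for large $n$, $|g|\le K_5$ with $K_5$ absolute. For large $n$ the definition of $g$ also shows that it vanishes outside the event $\mathcal E=\{\xi>0\}\cup\{\tilde\xi>0\}$.

Now let $n\to\infty$. We have $E|\xi-\tilde\xi|\le tbn^{-1/10}$, and $V\to1$ in probability. By Lyapunov's theorem, $(n^{-1/2}\sum_iM_i,T)$ converges in law to a pair $(S_\infty,T_\infty)$ of jointly normal standard variables with correlation $a$. These statements remain true if the system varies with $n$. All limits below are therefore uniform over $(a,b)$-normalized systems.

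Put $\xi_\infty=t(S_\infty-t)$. Then $P(\xi_\infty>x)\le pe^{-x}$ for $x\ge0$, and $P(2\le\xi_\infty\le3)\ge e^{-5}p$. The fourth moment of $n^{-1/2}\sum_iM_i$ tends to $3$, so its fourth powers are uniformly integrable. Thus, for large $n$,
$$P(\mathcal E)\le2p,\qquad E\xi_+^4\le25p.\tag{5.15}$$

Let $F(x)=\int_0^x\psi$. Expand $F(\xi)$ around $\xi_{-1}$, and use $Eh_1=0$ and $tE[h_1M_1]=1$:
$$E[gF(\xi)]=E[\Psi(\Xi_{-1})\psi(\xi_{-1})]+O(t^2n^{-1/2})\longrightarrow E[\psi(\xi_\infty)^2\varphi(T_\infty)].$$
Given any value of $\xi_\infty$ in $[2,3]$, the variable $T_\infty$ is normal with mean in $[1,7/4]$ and variance at most one. So the limit is at least $e^{-5}p/2$.

With $u(x)=E[g1\{\xi>x\}]$ we have $E[gF(\xi)]=\int\psi u$. The Cauchy–Schwarz inequality gives, for large $n$,
$$\int_0^\infty u(x)^2dx\ge cp^2.\tag{5.16}$$
Fix $n=n(a,b)$ large enough for all the statements of this step.

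*Step 2: many blocks.* Let $N'$ consist of $n'=\lceil1/p\rceil$ independent blocks, indexed by superscripts, and one coordinate equal to zero. Its maximum is $M'=\max(0,\xi^{(1)},\dots,\xi^{(n')})$. Define
$$h'=-K_5^{-2}\sum_{k<l}g^{(k)}g^{(l)}\prod_{j\ne k,l}\big(1-1_{\mathcal E^{(j)}}\big).$$
At most one term is nonzero, so $|h'|\le1$. A set of fewer than $2q$ coordinates contains fewer than $q$ from block $k$ or fewer than $q$ from block $l$. Hence each term has conditional mean zero given that set, and $(N',h')$ is a $2q$-system.

Use $Eg=0$ and the identity $\max(0,y,z)=\int_0^\infty(1-1\{y\le x\}1\{z\le x\})\,dx$. By (5.15) and (5.16),
$$E[h'M']=K_5^{-2}\binom{n'}2(1-P(\mathcal E))^{n'-2}\int_0^\infty u^2\ \ge\ c_*,\qquad E(M')^4\le50.$$
The constant $c_*>0$ does not depend on $a$ or $b$.

The standard deviation of $M'$ lies in $[c_*,3]$. Shift and scale all coordinates so that $M'$ is standardized. Then $E[h'M']\ge c_*/3$ and $E(M')^4\le800/c_*^4$. We now choose
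$$a=\min(1/2,c_*/3),\qquad b=\max(3,800/c_*^4).$$
Replace $h'$ by a random sign whose conditional mean is a suitable multiple of $h'$, so that $E[h'M']=a$. The new system is $(a,b)$-normalized and has dimension $n'd^n+1\le(2d)^{K_4}$. $\square$

**Proof of Theorem 3.1.** (a) Take one standard normal variable $N$ and a random sign whose conditional mean is a suitable multiple of $\operatorname{sign}N$. This is an $(a,b)$-normalized $1$-system. After $k$ applications of Lemma 5.3 we have a normalized $2^k$-system whose dimension $d_k$ satisfies $\log(2d_k)\le(K_4+1)^k$.

Take $r$ independent copies, and let $Z^*$ be the Gaussian vector of all sums $\sum_{i\le r}N^{(i)}_{j_i}$. Its maximum is $\sum_iM_i$. Let $X^*$ have the law of $Z^*$ given $h_1=\dots=h_r=1$. Each $h_i$ is a fair sign, independent of any set of fewer than $2^k$ coordinates of its copy. Hence $X^*\sim_{2^k-1}Z^*$.

Given $h_i=1$, the variable $M_i$ has mean $a$ and variance at most $2$. By Chebyshev's inequality,
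$$P(\max Z^*\ge ar/3)\le\frac9{a^2r},\qquad P(\max X^*\le2ar/3)\le\frac{18}{a^2r}.$$
Choose $r=r(\varepsilon)$ so that both bounds are below $\varepsilon/2$. Let $k$ be the largest integer with $r(K_4+1)^k\le\log d$, and repeat coordinates to reach dimension $d$.

Add independent centred normal variables of sufficiently small variance to the coordinates of both vectors, and subtract each coordinate from $ar/2$. The resulting $Z$ is nonsingular Gaussian, and $Z$ and $X$ satisfy the inequalities in (a).

Put $c_0=\log2/(2\log(K_4+1))$. Then $2^k\ge c(\varepsilon)(\log d)^{2c_0}$, so $2^k-1\ge q$ for large $d$. The same $q$ is attained in dimension $d-1$.

(b) Let $Z^0,X^0$ be the vectors just constructed, in dimension $d-1$ and with accuracy $\varepsilon/2$. Denote their common mean by $\mu$. Independently of them and of each other, take $N_0$ standard normal and $G_0$ with $P(G_0>s)=s^{-\alpha}$ for $s\ge1$. Put
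$$V_j=N_0+Z^0_j-\mu_j\quad(j<d),\qquad V_d=N_0,\qquad Z=G_0V,$$
and define $X$ in the same way from $X^0$. Then $X\sim_qZ$. Also $Z$ is elliptical with generator $G_0\chi$, whose tail is in $RV_{-\alpha}$.

For positive $t_j$ and nonempty $S$, dominated convergence gives
$$s^\alpha P(Z_j>st_j,\ j\in S)\to E\min_{j\in S}(V_j/t_j)_+^\alpha\qquad(s\to\infty),$$
and likewise for $X$. So both tail copulas exist.

For large $\alpha$ take $t_d=1$, $t_j=1-\mu_j/\sqrt\alpha$ for $j<d$, and $x_j=E(V_j/t_j)_+^\alpha/E(N_0)_+^\alpha$. Then $x_d=1$ and
$$\lambda^Z(x)=E\min\Big\{1,\ \min_{j<d}\Big(\frac{1+(Z_j^0-\mu_j)/\widetilde N}{1-\mu_j/\sqrt\alpha}\Big)_+^\alpha\Big\}.$$
Here $\widetilde N$ is independent of $Z^0$ and has density proportional to $y^\alpha e^{-y^2/2}$ on $(0,\infty)$.

As $\alpha\to\infty$ we have $\widetilde N/\sqrt\alpha\to1$ in probability. The $j$th entry of the inner minimum is therefore $\exp\{\sqrt\alpha(Z^0_j+o_P(1))\}$. Hence $\lambda^Z(x)\to P(\min_jZ_j^0>0)$, and in the same way $\lambda^X(x)\to P(\min_jX^0_j>0)$. A sufficiently large $\alpha$ proves (b). $\square$

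**Proof of Theorem 4.1.** Restrict $\nu$ and $\nu'$ to $\{z_j>t_j\}$. Both restrictions have mass $x_j$. For almost every value of $z_j$, their conditional laws have the same $(q-1)$-variate margins.

Under (M1), the conditional law of the other coordinates is a multivariate Student law, which is elliptical. Under (M2), the substitution $z_j=re^{N_j}$ shows that their logarithms are $\log z_j+N_i-N_j$, where the law of $N$ is tilted by $e^{N_j}$. This vector is nonsingular Gaussian. In that case the conditional law from $\nu'$ also has positive coordinates, because its univariate margins agree with those from $\nu$. So we may take logarithms in both.

In either case (5.14) applies to the conditional laws. Integrating, we get $|\nu'(B)-\nu(B)|\le\varepsilon x_j$ for every box $B\subset\{z_j>t_j\}$. This proves the bound for $\lambda$. The bound for $\ell$ follows by summing over the disjoint boxes $\{z_j>t_j,\ z_i\le t_i\text{ for }i<j\}$, $1\le j\le d$. $\square$
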